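# Positive Finite Models That Remain Low-Dimensional under Marginalization and Findings Are Decomposable

Claude

*Autonomous unpublished manuscript*

## Abstract

A marginal of a distribution composed from small tables usually needs larger tables. This paper determines when such growth can be avoided. Suppose that every marginal of a strictly positive distribution of binary variables is a product of functions of at most $k$ variables. We prove that the distribution is then a decomposable model, in fact a Markov chain of overlapping blocks, with block size bounded in terms of $k$ alone. The same holds for arbitrary finite-valued variables if the hypothesis also holds after conditioning on findings $X_i\in A_i$. Hence a class of positive distributions closed under these operations either consists of chains with bounded blocks, or has members of arbitrarily high dimension that cannot be composed from smaller distributions at all. No genericity or faithfulness is assumed. Examples show that positivity is needed, and that findings are needed as soon as the variables have three values.

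## 1 INTRODUCTION

Bayesian networks, log-linear models and compositional models (Jiroušek 1997) all describe a multidimensional distribution by low-dimensional tables. Computing with them consists mostly of marginalization and conditioning, so one would like a class of models that these operations never leave. Gaussian distributions form such a class: whatever their dependence graph, all their marginals have pairwise interactions only. Among finite models, Markov chains are the obvious example. The binary model with pairwise interactions is not one (Cox and Wermuth 1994).

A generating sequence for the marginal of any compositional model was found in (Jiroušek 2000); see also (Bína and Jiroušek 2006, Malvestuto 2015). The tables in it may grow with each eliminated variable. The same paper asks how to recognize sequences that define decomposable models, and points out that the answer depends on the numbers in the tables. Graphical results on marginalization (Frydenberg 1990, Richardson and Spirtes 2002) and on decomposability (de Campos 1996, Duarte and Solus 2021) concern dependence structures, or all distributions with a given structure. They leave open whether specially chosen numbers can make the new interactions cancel, and so keep all marginals of a highly connected model small.

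We show that for positive binary distributions this is impossible. If all marginals have interactions of bounded order, the distribution is a decomposable chain of bounded width. For larger finite value sets such cancellations exist, but they cannot survive conditioning on all findings $X_i\in A_i$. This characterizes decomposability of bounded width for classes of positive distributions closed under these operations. We give no explicit bound on the width. Apart from classical tools, the proof uses one recent theorem of graph theory (Nguyen, Scott and Seymour 2025).

Section 2 studies how variables can be removed without disconnecting the others. Section 3 relates generating sequences to graphs. Section 4 proves the main theorems and gives the two examples.

## 2 NOTATION AND BASIC PROPERTIES

We consider finitely many variables $X_i$, each with a finite set of values, and refer to them by their indices. Except in the last example, all distributions are strictly positive. A positive function is identified with the distribution proportional to it. The marginal of $P$ on $K$ is denoted by $P^{(K)}$.

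A *finding* is an event $X_v\in A$ with $A\neq\emptyset$. *Entering* it means restricting the values of $v$ to $A$. A *minor* of $P$ is obtained by entering findings and summing out variables. Thus the minors are the distributions

$$P\big((X_i)_{i\in S}\mid X_i\in A_i\text{ for all }i\big).$$

They are positive on the restricted value sets, and a minor of a minor is a minor.

Let $v$ be a variable of a positive function $\psi$. We write $\psi_\alpha$ for the function of the other variables obtained by *fixing* $v$ at $\alpha$. For a nonnegative weight $\lambda\ne0$ and a nonempty set $A$ of values, put

$$\psi_\lambda=\sum_\alpha\lambda(\alpha)\psi_\alpha,\qquad \psi_A=\sum_{\alpha\in A}\psi_\alpha .$$

Passing to some $\psi_A$ is called *removing* $v$. It yields a minor, whereas general weights serve only in proofs. Operations on different variables commute.

The *order* of $\psi$ is the least $k$ such that $\psi$ is a product of positive functions of at most $k$ variables each. Choose a reference value $0$ for each variable. Then

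$$\log\psi=\sum_K\varphi_K,\qquad \varphi_K(x_K)=\sum_{L\subseteq K}(-1)^{|K\setminus L|}\log\psi(x_L,0).$$

If $\psi$ is a product of factors none of which involves all of $K$, then $\varphi_K\equiv0$. So the order is the largest $|K|$ with $\varphi_K\not\equiv0$. For binary variables it is the *degree* of $\log\psi$ as a multilinear polynomial.

In the graph $G(\psi)$, variables $i,j$ are adjacent if some fixing of all the others leaves a matrix of rank at least two. Equivalently, they are not conditionally independent given the rest. This happens exactly when $\varphi_K\not\equiv0$ for some $K\ni i,j$, so $\psi$ factorizes over the cliques of $G(\psi)$ (Lauritzen 1996). Variables in one component are called *connected*. The symbol $N[B]$ denotes $B$ together with its neighbors.

Two elementary facts will be used repeatedly.

**(E)** *If two equivalence relations on a set have at least two classes each, some pair of elements is inequivalent in both.* Take $\alpha,\beta$ inequivalent in the first. If they are equivalent in the second, take $\gamma$ outside their common class. In the first relation $\gamma$ differs from one of them.

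**(Z)** *A nonzero function of degree at most $k$ on $\{0,1\}^m$ is nonzero on at least a fraction $2^{-k}$ of the points.* Indeed, a monomial of highest degree survives every fixing of the coordinates outside it.

**Lemma 1** *Let $v$ be a variable of $\psi$.*

1. *Fixing $v$ creates no edge, and every edge not incident with $v$ survives some fixing of $v$.*
2. *Entering a finding on $v$, or passing to $\psi_\lambda$, can change adjacency only for pairs contained in $N[v]$.*
3. *Variables that are not connected in $G(\psi)$ are not connected in $G(\psi_\lambda)$.*

*Proof.* Part 1 follows from the definition. For part 2 write $\psi=\psi'\psi''$, where $\psi'$ does not involve $v$ and $\psi''$ involves only $N[v]$. The operations affect only $\psi''$, while the adjacency of any other pair is determined by $\psi'$. Part 3 follows from part 2. $\square$

The next lemma adapts an idea from the theory of entanglement (Popescu and Rohrlich 1992, Gachechiladze and Gühne 2017). For binary variables, its second part is essentially the transitivity theorem of (Geiger and Heckerman 1990).

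**Lemma 2** *Let $v$ be a variable of $\psi$.*

1. *For some positive $\lambda$, any two other variables connected in $G(\psi)$ are connected in $G(\psi_\lambda)$.*
2. *If $a,b\neq v$ are connected, then $v$ can be removed so that they stay connected.*

*Proof.* We may assume that $G(\psi)$ is connected. Split the variables other than $v$ into two nonempty sets, and view $\psi_\lambda$ as a matrix. Suppose it has rank one for all $\lambda$. Then $\psi_\alpha=f_\alpha\otimes g_\alpha$. Since $\psi_\alpha+\psi_\beta$ has rank one, $f_\alpha\propto f_\beta$ or $g_\alpha\propto g_\beta$. By (E), all the $f_\alpha$ or all the $g_\alpha$ are proportional, so $G(\psi)$ is disconnected, a contradiction.

Hence, for each splitting, some $2\times2$ subdeterminant is a nonzero polynomial in $\lambda$. A positive $\lambda$ at which none of these polynomials vanishes proves part 1.

For part 2, apply part 1 successively to all variables except $a,b$. The resulting matrix has a nonzero $2\times2$ subdeterminant. As a function of the weight used for $v$, this is a nonzero quadratic form. It is therefore nonzero at the indicator of some set $A$ with one or two elements. By Lemma 1(3), $a$ and $b$ are connected in $G(\psi_A)$. $\square$

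For three variables, signed weights give a similar statement (Backens 2017). Findings are less flexible, and we must allow a second outcome.

**Lemma 3** *Let $a,b,c$ be binary variables in one component of $G(\psi)$. Then at least one of the following holds.*

*(I) All other variables can be removed so that the resulting function of $a,b,c$ has a connected graph.*

*(II) After possibly exchanging $b$ and $c$, one can fix $c$, restrict a fourth variable $v$ to two values, and remove the rest, so that the matrix indexed by $(a,b)$ is invertible for one value of $v$ and singular for the other.*

*Proof.* Remove other variables as long as $a,b,c$ can be kept in one component. If none is left, (I) holds. Otherwise denote the result again by $\psi$, and let $v$ be a remaining variable. In no removal $\psi_A$ of $v$ do $a,b,c$ lie in one component.

Suppose that $a$ is connected to one of the other two, say $b$, in some $\psi_\alpha$ but not in some $\psi_\beta$. In $\psi_\alpha$ the variable $c$ lies in another component, so fixing it does no harm. By Lemma 2(2), the remaining variables can then be removed so that $\psi_\alpha$ becomes an invertible matrix. The same operations turn $\psi_\beta$ into a singular one. This is (II).

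We show that the remaining case is impossible. In that case, one and the same member of $\{a,b,c\}$ is disconnected from the other two in every $\psi_\alpha$. Using Lemma 2(1), sum out all variables except $a,b,c,v$ with positive weights, keeping $a,b,c$ connected. Call the result $T$. By Lemma 1(3), every $T_A$ has an isolated variable, and

$$T_\alpha=F_\alpha\otimes h_\alpha$$

for positive $2\times2$ matrices $F_\alpha$ and positive vectors $h_\alpha$. By connectedness, the $F_\alpha$ are not all proportional, and neither are the $h_\alpha$.

Let $h_\alpha\not\propto h_\beta$. Since $T_\alpha+T_\beta$ has an isolated variable, either $F_\alpha\propto F_\beta$, or both matrices have rank one and share a factor. If some $F_\alpha$ had rank two, every $F_\beta$ with $h_\beta\not\propto h_\alpha$ would be proportional to it. Comparing with such a $\beta$, so would all the others, which is excluded.

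Thus each $T_\alpha$ is a product of three vectors. Any two of these products agree, up to scale, in some position. By connectedness, there is no position in which all of them agree.

By (E), choose $\alpha,\beta$ that differ in the first two positions. They agree in the third, so choose $\gamma$ that differs from them there. Then $\gamma$ agrees with $\alpha$ in one of the first two positions and with $\beta$ in the other. Consequently

$$T_{\{\alpha,\beta,\gamma\}}=f'\otimes g\otimes h+f\otimes g'\otimes h+f\otimes g\otimes h',$$

where $f'\not\propto f$, $g'\not\propto g$ and $h'\not\propto h$. This array has rank two when any one variable is set against the other two. It has no isolated variable, a contradiction. $\square$

## 3 GENERATING SEQUENCES

The composition of distributions $P_1,P_2$ on $K_1,K_2$ is

$$P_1\triangleright P_2=\frac{P_1P_2}{P_2^{(K_1\cap K_2)}}.$$

A *generating sequence* defines $P_1\triangleright\dots\triangleright P_n$, evaluated from the left. We call $P$ *decomposable of width $w$* if

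$$P=P^{(K_1)}\triangleright\dots\triangleright P^{(K_n)},\qquad |K_j|\le w,$$

and each $K_j\cap(K_1\cup\dots\cup K_{j-1})$, $j>1$, lies in a single earlier set. If the sets containing any given variable are consecutive, $P$ is a *chain of width $w$*. Its blocks $X_{K_1},\dots,X_{K_n}$ then form a Markov chain. These sequences are perfect, by Theorem 2 of (Jiroušek 2000).

At the other extreme, $P$ is *irreducible* if it is not a composition of two of its proper marginals. This is equivalent to $G(P)$ being complete.

A *path decomposition* of a graph is a sequence of vertex sets, called bags, that covers all vertices and edges, and in which the bags containing any given vertex are consecutive.

**Lemma 4**

1. *If $P$ is generated by distributions of dimension at most $k$, its order is at most $k$. If it is also irreducible, its dimension is at most $k$.*
2. *A distribution of order $k$ has an irreducible marginal of dimension at least $k$.*
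3. *If $G(P)$ has a path decomposition with bags of size at most $w$, then $P$ is a chain of width $w$.*

*Proof.* In part 1, $P$ is a product with one factor for each member of the sequence. Members that bring no new variable can be dropped. A new variable of the last remaining member then occurs in one factor only, so it has fewer than $k$ neighbors.

For part 2, take $|K|=k$ with $\varphi_K\not\equiv0$. Choose a minimal $S\supseteq K$ for which the term $\varphi_K$ of $P^{(S)}$ is nonzero. Suppose $P^{(S)}=P^{(L)}P^{(M)}/P^{(L\cap M)}$ with proper subsets $L,M$. Each of the three factors has zero $\varphi_K$, either by minimality or because it omits a variable of $K$. This is a contradiction.

In part 3, the set $K_j\cap K_{j-1}$ separates the new variables of the bag $K_j$ from the other earlier variables. The global Markov property gives $P^{(K_1\cup\dots\cup K_j)}=P^{(K_1\cup\dots\cup K_{j-1})}\triangleright P^{(K_j)}$. $\square$

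A *$c$-fat model* of a tree $H$ in a graph $G$ consists of disjoint nonempty connected sets $B_\xi$, one for each vertex and each edge $\xi$ of $H$. If $\mu$ is an end of $e$, an edge of $G$ joins $B_\mu$ to $B_e$. Any other two of the sets are at distance greater than $c$.

We use the following theorem (Nguyen, Scott and Seymour 2025). *For every finite tree $H$ and every $c$ there are $r,L,C$ such that every graph $G$ with no $c$-fat model of $H$ admits an $(L,C)$-quasi-isometry to a graph $G'$ of line-width at most $r$.*

Here $G'$ has a path decomposition, possibly indexed by an infinite linear order, with bags of size at most $r+1$. The quasi-isometry is a map $\theta$ of the vertices satisfying

$$d_{G'}(\theta u,\theta v)\le L\,d_G(u,v)+C,\qquad d_G(u,v)\le L\,d_{G'}(\theta u,\theta v)+C .$$

**Lemma 5** *For every finite tree $H$ and every $\Delta$ there is $w$ such that each finite graph of maximum degree at most $\Delta$ with no 3-fat model of $H$ has a path decomposition with bags of size at most $w$.*

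*Proof.* Replace each bag $W$ of $G'$ by $\{v:d_{G'}(\theta v,W)\le L+C\}$. The bags meeting a ball of $G'$ are consecutive, and hence so are the new bags containing $v$. An edge $uv$ is covered whenever $\theta u\in W$. Each new bag is a union of at most $r+1$ sets of diameter at most $2L(L+C)+C$ in $G$, so its size is bounded. $\square$

## 4 MARGINALIZATION

The proof of the main result has two stages. First, bounded order of all minors bounds the number of neighbors of a variable. Second, a bound on the number of neighbors in all minors forces a chain.

The first stage rests on the following lemma, in which $u$ plays the role of a conditional probability. It resembles the theorem that Boolean functions of low degree depend on few coordinates (Nisan and Szegedy 1994), but here the values are arbitrary real numbers. The degree count in its proof is modeled on the Mason–Stothers theorem.

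**Lemma 6** *For every $k\geq1$ there is $J$ with the following property. If $u:\{0,1\}^n\to(0,1)$ and both $\log u$ and $\log(1-u)$ have degree at most $k$, then $u$ depends on at most $J$ coordinates.*

*Proof.* Call such a function *rich* if it is nonconstant on every $k$-dimensional subcube. The degree conditions and richness are preserved by flipping coordinates and by passing to subcubes.

Call a function of degree $j$ *definite* if the coefficients of all multilinear monomials of degree $j$ are positive, or all are negative. If the degrees of several definite functions add up to at most the dimension of the cube, their product is definite and its degree is this sum. Indeed, each of its top coefficients is a sum of terms of one sign.

By Ramsey's theorem, choose $m$ such that, for every 27-coloring of the subsets of size at most $k$ of an $m$-set, there is a $3k$-set within which the color depends only on the size. We claim that

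$$\Lambda=\{u(0):u\text{ is rich on }\{0,1\}^m\}$$

is finite.

The vanishing of a coefficient of $\log u$ or $\log(1-u)$ is a polynomial equation in the values of $u$. So the rich functions form a semialgebraic set. If $\Lambda$ is infinite, it contains an interval. Semialgebraic choice and piecewise smoothness (Bochnak, Coste and Roy 1998) then give a smooth curve $u_t$ of rich functions with $u_t(0)=t$, for $t$ in a subinterval. With dots denoting derivatives in $t$, put

$$f_1=\frac{\dot u}{u},\qquad f_2=\frac{\dot u}{1-u},\qquad f_3=f_1+f_2 .$$

These functions have degree at most $k$ and are nonzero at the origin. We have $f_2=\rho f_1$ with $\rho=u/(1-u)$, and $\dot\rho=\rho f_3$. Therefore

$$f_1f_2f_3=f_1\dot f_2-f_2\dot f_1=f_1\dot f_3-f_3\dot f_1=f_3\dot f_2-f_2\dot f_3. \tag{1}$$

Shrink the interval so that each coefficient of each $f_i$ has a constant sign: positive, negative or zero. Color each monomial by its three signs. We obtain a $3k$-dimensional subcube through the origin on which each $f_i$ is definite, of a degree $j_i$ independent of $t$. On this subcube $\dot f_i$ has degree at most $j_i$.

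By (1), $j_1+j_2+j_3$ is at most the sum of any two of its terms. Hence all $j_i$ are zero, and $u=f_2/f_3$ is constant on the subcube. This contradicts richness and proves the claim.

Now let $u$ satisfy the hypotheses and depend on $n$ coordinates. Apply (Z) to the difference of $\log u$ in each coordinate. At some point, at least $2^{-k}n$ of these differences are nonzero. Make this point the origin, so that the corresponding linear coefficients are nonzero.

If $n$ is large enough, Ramsey's theorem gives a subcube of dimension $\max(m,k|\Lambda|)$ on which $\log u$ is definite and nonconstant. Top coefficients are unchanged by fixing other coordinates, so $u$ is rich there. Every point of this subcube can be made the origin of an $m$-dimensional one. Thus

$$\prod_{\lambda\in\Lambda}(\log u-\log\lambda)=0$$

throughout the subcube. But this product of definite functions is nonzero, a contradiction. $\square$

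**Theorem 1** *For every $k$ there is $\Delta$ such that, if all minors of a positive distribution $P$ have order at most $k$, then their graphs have maximum degree at most $\Delta$.*

*Proof.* It suffices to treat $G(P)$. Let $\psi$ be a minor whose variables, except possibly $x$, are binary, and let $\alpha\ne\beta$ be values of $x$. The functions $\psi_\alpha$, $\psi_\beta$ and $\psi_\alpha+\psi_\beta$ are minors. Lemma 6 therefore applies to $u=\psi_\alpha/(\psi_\alpha+\psi_\beta)$, and shows that

$$\psi_\alpha/\psi_\beta\ \text{ depends on at most }J\text{ variables}. \tag{2}$$

For binary $P$ this completes the proof.

In general, suppose $x$ has $D$ neighbors. It lies in at least $D/k$ sets $K$ with $\varphi_K\not\equiv0$, each of size at most $k$. By the sunflower lemma (Erdős and Rado 1960), there are such sets $K_1,\dots,K_m$ whose pairwise intersections all equal one set $C\ni x$, with $K_i\neq C$. Here $m$ tends to infinity with $D$.

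Choose $y_i\in K_i\setminus C$. The term $\varphi_{K_i}$ is a signed sum of logarithms of cross-ratios in $(x,y_i)$. Hence there are a value $\alpha_i$ of $x$, a value of $y_i$ which we name $1$, and a configuration $\omega_i$ of the other variables, zero outside $K_i$, for which the matrix

$$M_i=\big(P(x,y_i,\omega_i)\big)_{x\in\{0,\alpha_i\},\;y_i\in\{0,1\}}$$

is invertible. We now remove all variables except $x$ and the $y_i$, keeping many of these matrices invertible.

Fix the variables outside $\bigcup K_i$ at $0$. Given $z\in\{0,1\}^m$, fix $K_j\setminus(C\cup\{y_j\})$ as in $\omega_j$ if $z_j=1$, and at $0$ otherwise. The logarithm of the cross-ratio of $M_i$ becomes a function of $z$. It has degree at most $k$ and is nonzero at the $i$-th unit vector. By (Z), some $z$ leaves at least $2^{-k}m$ matrices invertible.

Next take $v\in C\setminus\{x\}$, and replace its fixed value in $M_i$ by summation over a set $A$. For each surviving $i$, the determinant is a function of degree at most two of the indicator of $A$, and is nonzero at a singleton. By (Z), some $A$, necessarily nonempty, keeps a quarter of the surviving matrices invertible. Remove $v$ using this set, and repeat for the rest of $C\setminus\{x\}$.

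At least $8^{-k}m$ indices survive. Restrict their variables $y_i$ to $\{0,1\}$ and fix the other $y_i$ at $0$. In the resulting minor $\psi$, the ratio $r_i=\psi_{\alpha_i}/\psi_0$ changes when $y_i$ is switched at the origin. By (2), it depends on at most $J$ variables.

Draw an arrow from $i$ to $j\ne i$ when $r_i$ depends on $y_j$. A digraph of out-degree at most $J$ is $(2J+1)$-colorable. So, for large $m$, there are $k+1$ indices with no arrows between them. Number them $1,\dots,k+1$ and fix the other variables $y_j$ at $0$. Each $r_i$ is now a nonconstant function of $y_i$ alone. The values $\alpha_i$ are thus distinct, and

$$\frac{\psi_{\{\alpha_1,\dots,\alpha_{k+1}\}}}{\psi_0}=c_0+\sum_{i=1}^{k+1}c_iy_i,\qquad c_1\cdots c_{k+1}\neq0 .$$

The left side is a ratio of two minors, so its logarithm has degree at most $k$. Yet the coefficient of $y_1\cdots y_{k+1}$ in the logarithm of the right side is

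$$(-1)^k\,k!\;c_1\cdots c_{k+1}\int_{[0,1]^{k+1}}\Big(c_0+\sum_ic_is_i\Big)^{-k-1}ds\;\neq\;0 .$$

This contradiction bounds $m$, and hence $D$. $\square$

**Theorem 2** *For every $\Delta$ there is $w$ such that, if the graphs of all minors of a positive distribution $P$ have maximum degree at most $\Delta$, then $P$ is a chain of width $w$.*

*Proof.* Put $t=2\Delta+1$, and let $H$ be the complete binary tree whose leaves are at distance $t+2$ from the root. By Lemmata 4(3) and 5, it suffices to show that $G(P)$ has no 3-fat model $(B_\xi)$ of $H$. Suppose that it has one.

*Step 1: each edge of $H$ is reduced to one binary variable.* For a vertex $\mu$ and an edge $e=\mu\nu$ of $H$, put

$$R_\mu=N[B_\mu],\qquad R_e=N[B_e]\setminus(R_\mu\cup R_\nu).$$

These sets are disjoint. By fatness, two of them can be adjacent only if they belong to an edge and one of its ends. Fix all variables outside them arbitrarily. By Lemma 1, the following conditions hold.

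- (a) Every edge of the graph lies within $R_\mu\cup R_e\cup R_\nu$ for some $e=\mu\nu$.
- (b) The edges incident with each $B_\mu$ are the same as in $G(P)$. In particular, $R_\mu$ induces a connected graph.
- (c) All the sets $R_\mu$ lie in one component.

Consider removing a variable of $R_e$, where $e=\mu\nu$. Its neighbors lie in $R_\mu\cup R_e\cup R_\nu$ and outside $B_\mu\cup B_\nu$. By Lemma 1(2), conditions (a) and (b) persist.

Since $H$ is a tree, the sets at the two ends of any other edge $e'$ are joined by a path with interior in $R_{e'}$. No edge of this path is affected. So the removal can violate (c) only by disconnecting $R_\mu$ from $R_\nu$.

First fix variables of $\bigcup R_e$, one at a time, as long as some value of some variable preserves (c). Fixing creates no edges, so each $R_e$ retains a variable. Choose one and call it $s_e$. Every fixing of $s_e$ disconnects $R_\mu$ from $R_\nu$.

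Now use Lemma 2(2) to remove all the other variables of $\bigcup R_e$ while preserving (c). By commutativity and Lemma 1(3), every fixing of $s_e$ still disconnects $R_\mu$ from $R_\nu$. By Lemma 1(1), no edge joins these two sets. Hence $s_e$ has neighbors $i\in R_\mu$ and $j\in R_\nu$.

Call two values of $s_e$ *$i$-equivalent* if the ratio of the functions obtained by fixing $s_e$ at them does not depend on $X_i$. Define $j$-equivalence likewise. Both relations have at least two classes. By (E), we can restrict $s_e$ to two values so that it stays adjacent to both $i$ and $j$. This affects neither (b) nor the edges at the other $s_{e'}$. Do so for every $e$.

Grouping the clique factors, we have obtained a minor

$$\prod_\mu\psi_\mu ,$$

in which $\psi_\mu$ depends on $R_\mu$ and on the binary variables $s_e$ with $e\ni\mu$. Two factors share at most one variable. So $G(\psi_\mu)$ is the corresponding induced subgraph of the graph of this minor, and it is connected.

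*Step 2: a descent through the tree.* Let $s_0$ be the variable of an edge at the root. We choose $s_1,\dots,s_t$ along a downward path. With each $s_i$ we construct a binary variable $y_i$ and a factor $M_i^{y_i}(s_{i-1},s_i)$, such that $M_i^0$ is invertible and $M_i^1$ is not proportional to it.

Let $a=s_{i-1}$, let $\mu$ be the lower end of its edge, and let $b,c$ belong to the two edges below $\mu$. Apply Lemma 3 to $\psi_\mu$, exchanging $b$ and $c$ if necessary, and put $s_i=b$.

In case (II), take $y_i=v$, naming its values suitably, and fix everything below $c$.

In case (I), we get matrices $T^0,T^1$ indexed by $(a,b)$, one for each value of $c$. They are not proportional, since $c$ is not isolated. If one of them is invertible, take $y_i=c$, again naming its values suitably, and fix everything below $c$. This only rescales the two matrices.

If both are singular, then $T^0+T^1$ is invertible by Lemma 2(2). Therefore

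$$\det(\lambda_0T^0+\lambda_1T^1)=\kappa\lambda_0\lambda_1,\qquad\kappa\neq0 .$$

Let $\nu$ be the lower end of the edge of $c$, and let $c',c''$ belong to the edges below $\nu$. Fix everything below $c'$ and $c''$, and absorb the resulting one-variable factors into $\psi_\nu$. By Lemma 2(2), remove $R_\nu$ and $c''$ so as to leave a positive invertible matrix $W(c,c')$. Take $y_i=c'$ and sum out $c$. The two matrices

$$M_i^y=W(0,y)\,T^0+W(1,y)\,T^1$$

are invertible and not proportional.

*Step 3: a variable with too many neighbors.* Fix all remaining variables except the $s_i$ and $y_i$. This multiplies $M_1^y$ and $M_t^y$ by invertible diagonal matrices independent of $y$, which we absorb. Summing out $s_1,\dots,s_{t-1}$ gives the minor

$$Q(s_0,s_t,y_1,\dots,y_t)=\big(M_1^{y_1}M_2^{y_2}\cdots M_t^{y_t}\big)(s_0,s_t).$$

Set $y_j=0$ for all $j\neq i$. The matrices for $y_i=0$ and $y_i=1$ are not proportional, because all the other factors are invertible. Thus each $y_i$ is adjacent to $s_0$ or $s_t$ in $G(Q)$. One of these two has more than $\Delta$ neighbors, a contradiction. $\square$

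We can now state the main result.

**Theorem 3** *For every $k$ there is $w$ such that a strictly positive distribution $P$ of finitely many finite-valued variables is a chain of width $w$ whenever*

1. *all minors of $P$ have order at most $k$, or*
2. *the variables are binary and all marginals of $P$ have order at most $k$.*

*The number $w$ depends neither on the number of variables nor on the numbers of their values.*

*Proof.* The first case follows from Theorems 1 and 2. A finding on a binary variable either does nothing or fixes it. So in the second case every minor arises from a marginal by fixing variables, and this does not increase the order. $\square$

The converse fails for a single distribution. A naive Bayes model is a chain of width two, but its class variable may have any number of neighbors. For classes closed under the relevant operations, however, we get a characterization.

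**Theorem 4** *Let $\mathcal C$ be a class of strictly positive finite distributions closed under minors, or a class of strictly positive binary distributions closed under marginalization. The following are equivalent, all bounds being uniform over $\mathcal C$.*

1. *The members have bounded order.*
2. *Their graphs have bounded maximum degree.*
3. *They are chains of bounded width.*
4. *They are decomposable of bounded width.*
5. *They are generated by sequences of distributions of bounded dimension.*
6. *The irreducible members have bounded dimension.*

*Proof.* In the binary case, bounds on order and degree pass from marginals to minors, as in the preceding proof. Theorems 1 and 2 give $1\Rightarrow2\Rightarrow3$. The implications $3\Rightarrow4\Rightarrow5$ are immediate. Parts 1 and 2 of Lemma 4 give $5\Rightarrow6\Rightarrow1$. $\square$

Condition 2 says that marginalization is local. Eliminating any variable amounts to dividing by its conditional distribution given a bounded number of neighbors, and the variables can be eliminated in any sequence. Condition 6 shows that there is no intermediate behavior. If the members of $\mathcal C$ are not chains of bounded width, then for infinitely many $n$ the class has an $n$-dimensional member whose every generating sequence contains the full $n$-dimensional table.

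Two examples show why the assumptions are needed.

*Findings cannot be omitted for three-valued variables.* Let $\Gamma$ be a simple 3-regular bipartite graph, with a variable $X_e\in\{-1,0,1\}$ on each edge. Put $f(x)=x$ and $g(x)=3x^2-2$. The functions $f$, $g$ and $fg$ all sum to zero. For a vertex $\mu$ on the first side let

$$F_\mu=1+\tfrac1{10}\prod_{e\ni\mu}f(x_e),$$

and on the second side use $g$ instead of $f$. These factors are positive. Let $P\propto\prod_\mu F_\mu$.

The average of $(1+af)(1+bg)$ is $1$ for all numbers $a,b$. So summing out a variable simply deletes the factors containing it, and

$$P^{(S)}=3^{-|S|}\prod_{\mu:\ \text{all edges at }\mu\text{ lie in }S}F_\mu .$$

All marginals have order at most three and graphs of maximum degree at most four. By the chain rule they are generated by distributions of dimension at most five. The same remains true after observing exact values.

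Nevertheless, $G(P)$ is the line graph of $\Gamma$. Its treewidth is unbounded when $\Gamma$ ranges, for instance, over hexagonal lattices on a torus. The blocks of a decomposable representation form a tree decomposition of $G(P)$, so their size is unbounded as well.

*Positivity cannot be omitted.* Let $(U,V)$ have any positive distribution on $\{0,\dots,m\}^2$. For $1\le i\le m$, let $X_i$ and $Y_i$ be the indicators of $U\ge i$ and $V\ge i$. Put $x_0=y_0=1$. The products $x_iy_j$ form a basis of the functions of $(U,V)$. So the distribution of the $2m$ indicators has the form

$$\exp\Big(\sum_{i,j\geq0}\theta_{ij}x_iy_j\Big)\prod_{i<m}\mathbf 1[x_i\ge x_{i+1}]\;\mathbf 1[y_i\ge y_{i+1}].$$

A marginal corresponds to a coarsening of $U$ and $V$, and has the same form. Thus all marginals are products of functions of two variables.

This family has dimension $(m+1)^2-1$. The distributions generated by tables of dimension at most $w$ lie in finitely many polynomial images of spaces of dimension at most $2m\cdot2^w$. For fixed $w$ and large $m$, almost no member of the family is among them.

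## 5 CONCLUSIONS

Bayesian networks and generating sequences with small tables describe many more distributions than decomposable models with small blocks do. For positive binary distributions, this advantage disappears, up to a change in the bound, once all marginals are required to be equally simple. In particular, the closure property of Gaussian models has no positive binary counterpart beyond chains of bounded width. For general finite variables the same conclusion holds when findings are included.

Two questions remain. The first is quantitative. Our proof passes through Ramsey's theorem and gives no useful value of $w$ in Theorem 3. We do not know whether a bound polynomial in $k$ is possible.

The second concerns what lies outside the theorem. The three-valued example allows local marginalization at unbounded treewidth, and a description of all such models could be useful in computation. For binary distributions with zeros, bounded order of the marginals is not enough. It is open whether generating sequences of bounded dimension for all marginals force decomposability of bounded width in that case.
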